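\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{An uncertainty principle for velocity-aided attitude estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound from below the errors of every estimator of roll and pitch that uses only a rate gyro, an accelerometer and the linear velocity in body axes. Assume the two inertial sensors have isotropic white noises of intensities $\sigma_\omega$ and $\sigma_a$, and the body does not descend on a speed-weighted average. Then the product of the along-track and cross-track root mean square errors cannot settle below $\sigma_\omega\sigma_a/g$, times an explicit factor that is close to one for nearly level motion and small errors. This holds for the exact nonlinear filtering problem, at every noise level, for every given bounded velocity history and every bounded steering feedback. For small noise and exact velocity data it becomes a conservation law: along every level motion, the area of the optimal error ellipse tends to the same value. In that setting the optimal ellipse is attained by a geometry-free observer, which is globally exponentially convergent when the measurements are perfect.
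\end{abstract}

\section{Introduction}\label{sec:intro}
A vehicle that accelerates cannot read the vertical off its accelerometer. A common remedy is to measure its velocity in body axes, for instance with a Doppler sensor or by odometry. Convergence of the resulting observers is well understood. Designs that respect the rotational geometry, starting from~\cite{BMR}, achieve almost global convergence~\cite{HMH,BBCC}; see~\cite{GHM,TBH} for other kinds of velocity data. Martin, Sarras, Hua and Hamel~\cite{MSHH} obtained global exponential convergence with a ``geometry-free'' observer, whose gravity estimate is not confined to a sphere and does not depend on the magnetometer; a general theory of such embeddings is given in~\cite{LS}. Much less is known about accuracy, which in~\cite{MSHH,BBCC} is assessed by simulation. Closed formulas exist for single-axis linear models~\cite{Far}. Bounds of Cram\'er--Rao type~\cite{BZ} must in general be computed trajectory by trajectory; the trajectory-independent bound of~\cite{BB} concerns direct vector measurements and a noise-free gyro. Since maneuvers are known to help in calibrating the sensors~\cite{PW}, one may ask whether a better estimator, on a well-chosen trajectory, can also overcome their noise.

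This paper takes up the roll and pitch problem of~\cite{MSHH} and shows there is a limit that depends on neither the estimator nor the speed. With isotropic white noises on the gyro and the accelerometer, and no descent on a speed-weighted average, the root mean square errors on the vertical direction cannot settle below the bound
\[
\Delta_\parallel\,\Delta_\perp\;\ge\;\frac{\sigma_\omega\sigma_a}{g}\,\bigl(\E\cos^2\vartheta-\Delta_\perp^2\bigr).
\]
Here $\Delta_\parallel$ is the error along the velocity (pitch), $\Delta_\perp$ the error across it (roll), and $\vartheta$ the flight-path angle. The precise statements, Theorem~\ref{th:main} and Corollary~\ref{cor:main}, involve no linearization. The mechanism is simple. At speed, the centripetal acceleration reveals the pitch rate, which helps the pitch estimate; it also carries the noise of the yaw gyro into the roll estimate. The two effects compensate. For small noise, exact velocity data and level motion, the compensation is exact: maneuvers change the shape of the optimal error ellipse, but not its limiting area (Theorem~\ref{th:local}). This ellipse is attained by an observer that keeps the global exponential convergence of~\cite{MSHH} (Theorem~\ref{th:obs}).

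Several tools are borrowed. The entropy balance of a filter goes back to Mayer-Wolf and Zakai~\cite{MZ}, and we integrate by parts as in the uncertainty relations on the sphere~\cite{NW}. The reduction to a Kalman filter for small noise is classical, see e.g.~\cite{Pic}, and our observer is a cascade of the kind proposed in~\cite{JF}. The inequality and the conservation law are to our knowledge new. They resemble the preservation of pure Gaussian states under continuous quantum measurement~\cite{DJ}, whence the title.

Section~\ref{sec:model} sets up the model, and section~\ref{sec:principle} proves the inequality and the conservation law. Section~\ref{sec:observer} constructs the observer and compares the design of~\cite{MSHH} with the limit. Section~\ref{sec:numbers} gives orders of magnitude.

\section{The design model}\label{sec:model}
The Earth is flat and non-rotating, with gravity $gE_3$ pointing down. Let $x$ be the unit vector $E_3$ expressed in body axes; it encodes roll and pitch. With $v$, $\omega$ and $a$ the velocity, angular velocity and specific acceleration in body axes, the model of~\cite{MSHH} is
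\[
\dot v=v\times\omega+gx+a,\qquad \dot x=x\times\omega .
\]
The inertial sensors deliver $\omega_m=\omega+\sigma_\omega\dot W_\omega$ and $a_m=a+\sigma_a\dot W_a$, where $W_\omega,W_a$ are independent standard Brownian motions in $\mathbb R^3$ and $\sigma_\omega,\sigma_a>0$. As is usual in attitude filtering~\cite{LMS}, the gyro output is regarded as the input, which expresses that nothing else is known about the rotation. The velocity $v$ is a given bounded $C^1$ function of time, which the estimator knows exactly. Reading the accelerometer then amounts to observing $dy:=(\dot v-v\times\omega_m-a_m)\,dt$, and the model becomes
\begin{align}
dx&=x\times\omega_m\,dt-\sigma_\omega\,x\times\circ\,dW_\omega,\label{eq:x}\\
dy&=gx\,dt-\sigma_\omega\,v\times dW_\omega-\sigma_a\,dW_a,\label{eq:y}
\end{align}
where $\circ$ denotes the Stratonovich integral.

The information $\Y_t$ available at time $t$ consists of $y$ on $[0,t]$, and possibly of a random element independent of $x(0),W_\omega,W_a$. The input $\omega_m$ is any bounded $\Y_t$-progressive process, so the vehicle may be steered by feedback. An \emph{estimator} is any $\Y_t$-progressive process $\hat x$ in $\mathbb R^3$ with locally bounded second moment. Notice that independent velocity noise and independent bounded biases can be disclosed to the estimator through the extra random element, so the lower bounds apply to them as well. No other source of attitude information, such as a magnetometer or an altimeter, is allowed.

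We write $dz$ for the uniform probability on the unit sphere. The initial state has a density $\rho_0$, and
\[
D_0:=\int\rho_0\log\rho_0\,dz
\]
is assumed finite; it is zero when the initial tilt is completely unknown.

Write $v=\abs{v}u$, where $u$ is a deterministic unit vector, arbitrary when $v=0$. The subscripts $\parallel$ and $\perp$ denote the components of a vector along $u$ and orthogonal to~$u$. The flight-path angle $\vartheta$ and the expected climb rate $c$ are defined by
\[
\sin\vartheta:=-\inner{u}{x},\qquad c:=-\E\inner{v}{x},
\]
so that $\cos^2\vartheta=\abs{x_\perp}^2$. To an estimator we attach the functions of time
\[
\Delta_\parallel^2:=\E\abs{(\hat x-x)_\parallel}^2,\qquad
\Delta_\perp^2:=\E\abs{(\hat x-x)_\perp}^2,\qquad
\chi:=\bigl(\E\cos^2\vartheta-\Delta_\perp^2\bigr)_+ .
\]
For a vehicle moving nose first, nearly level, with an accurate unit-norm estimate, $\Delta_\parallel$ and $\Delta_\perp$ are approximately the pitch and roll errors, and $\chi\approx1$.

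Finally we set
\[
h:=\frac{\sigma_\omega\sigma_a}{g},\qquad
\mu:=\frac{\sigma_a^2}{\sigma_a^2+\sigma_\omega^2\abs{v}^2},\qquad
M:=uu^T+\mu(I-uu^T),
\]
and $\abs{p}_M^2:=p^TMp=\abs{p_\parallel}^2+\mu\abs{p_\perp}^2$. The noise in~\eqref{eq:y} has covariance $N:=\sigma_a^2M^{-1}$. With $S(v)p:=v\times p$, one checks along and across $u$ that
\begin{equation}\label{eq:M}
MS(v)=\mu S(v),\qquad \sigma_\omega^2\,S(v)^TMS(v)=\sigma_a^2(I-M).
\end{equation}

\section{The uncertainty principle and its analysis}\label{sec:principle}
\subsection{The principle}
The basic result is an integral constraint on the two errors.

\begin{thm}\label{th:main}
In the model of section~\ref{sec:model}, every estimator satisfies, for every $T>0$,
\begin{equation}\label{eq:main}
\int_0^T h^2\chi^2\Bigl(\frac1{\Delta_\perp^2}+\frac{\mu}{\Delta_\parallel^2}\Bigr)dt
+\frac{4\sigma_\omega^2}{g}\int_0^T\mu c\,dt
\;\le\;\int_0^T\bigl(\Delta_\parallel^2+\mu\Delta_\perp^2\bigr)dt+\frac{2\sigma_a^2}{g^2}D_0,
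\end{equation}
with the convention $0/0=0$.
\end{thm}

\begin{proof}
We compute the entropy balance of a smoothed version of the conditional law of~$x$; the smoothing avoids any regularity question. Let $\E_t$ denote conditional expectation given $\Y_t$, and $m:=\E_tx$.

\emph{Step 1: the filtering equation.} For a smooth function $f$ on the sphere, put $\Lambda f(z):=z\times\nabla f(z)$. The three components of $\Lambda$ generate rotations, hence are skew-adjoint for~$dz$, and $\Lambda^2:=\sum_i\Lambda_i^2$ is the Laplacian. By~\eqref{eq:x},
\[
df(x)=\mathcal Af(x)\,dt+\sigma_\omega\inner{\Lambda f(x)}{dW_\omega},\qquad
\mathcal A:=\tfrac12\sigma_\omega^2\Lambda^2-\inner{\omega_m}{\Lambda}.
\]
The covariation of $f(x)$ with $y$ therefore has rate $-\sigma_\omega^2\,v\times\Lambda f(x)$. All coefficients are bounded and $N$ is deterministic and invertible, so the Fujisaki--Kallianpur--Kunita equation~\cite{FKK} applies. It reads
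\begin{equation}\label{eq:FKK}
d\,\E_tf(x)=\E_t\mathcal Af(x)\,dt+\bigl\langle \E_t\bigl[gf(x)(x-m)-\sigma_\omega^2\,v\times\Lambda f(x)\bigr],\,N^{-1}d\iota\bigr\rangle,
\end{equation}
where the innovation $d\iota:=dy-gm\,dt$ is a $\Y_t$-martingale with covariance~$N\,dt$.

\emph{Step 2: smoothing.} Fix $\kappa>0$, and let $K(z,x)$ be the probability density in $z$ proportional to $\exp(\kappa\inner{z}{x})$. At a given time, draw a point $\tilde x$ with density $K(\cdot,x)$, using fresh randomness. Its mean given $x$ is $\lambda x$ for a constant $\lambda\in(0,1)$, and
\[
r^2:=\E\abs{\tilde x-x}^2=2(1-\lambda)
\]
tends to $0$ as $\kappa\to\infty$. We take $\kappa$ large enough for $r<1$. The conditional density of $\tilde x$ given $\Y_t$ is $\rho(z):=\E_tK(z,x)$. It lies between two positive constants, and its derivatives are bounded. Put $s:=(\Lambda\log\rho)(\tilde x)$. Since $\Lambda\inner{p}{z}=z\times p$, integration by parts gives, for every $\Y_t$-measurable vector~$p$,
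\begin{equation}\label{eq:ibp}
\E_t\bigl[\inner{p}{\tilde x-m}\,s\bigr]=\lambda\,p\times m .
\end{equation}

The kernel is invariant under simultaneous rotations of $z$ and $x$, so $\Lambda_xK=-\Lambda_zK$. Taking $f=K(z,\cdot)$ in~\eqref{eq:FKK} then yields
\[
d\rho=\bigl(\tfrac12\sigma_\omega^2\Lambda^2\rho+\inner{\omega_m}{\Lambda\rho}\bigr)dt+\rho\,\inner{G}{N^{-1}d\iota},
\]
where
\[
G(z):=\E_t\bigl[g(x-m)+\sigma_\omega^2\,v\times s\bigm|\tilde x=z\bigr].
\]

\emph{Step 3: entropy balance.} Let $D(t):=\E\int\rho\log\rho\,dz$. By Jensen's inequality $D(t)\ge0$, and $D(0)\le D_0$ because $K$ is a probability density in each variable. Apply It\^o's formula to $\rho\log\rho$ for fixed~$z$, take expectations and integrate over~$z$. The term in $\omega_m$ integrates to zero, and for almost every $t$
\begin{align*}
\dot D&=-\frac{\sigma_\omega^2}{2}\E\abs{s}^2+\frac1{2\sigma_a^2}\E\abs{G(\tilde x)}_M^2\\
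&\le-\frac{\sigma_\omega^2}{2}\E\abs{s}^2+\frac1{2\sigma_a^2}\E\abs{g(x-m)+\sigma_\omega^2\,v\times s}_M^2 .
\end{align*}
Expanding the square with~\eqref{eq:M},
\begin{equation}\label{eq:balance}
\frac{2\sigma_a^2}{g^2}\dot D\le\E\abs{x-m}_M^2-h^2\,\E\abs{s}_M^2+\frac{2\sigma_\omega^2}{g}\mu\,\E\inner{x-m}{v\times s}.
\end{equation}
The key point is that the \emph{same} matrix $M$ weights the first two terms. We now estimate the three terms in turn.

\emph{Step 4: the three terms.} The conditional mean minimizes the mean square error of each component, so
\[
\E\abs{x-m}_M^2\le\Delta_\parallel^2+\mu\Delta_\perp^2 .
\]

For the second term, let $w:=u\times m$. Then $w$ is orthogonal to $u$, $\abs{w}\le1$, and
\[
\E\abs{w}^2=\E\abs{m_\perp}^2=\E\abs{x_\perp}^2-\E\abs{(x-m)_\perp}^2\ge\chi .
\]
Using~\eqref{eq:ibp} with $p=u$ and with $p=w$,
\[
\E\bigl[\inner{u}{\tilde x-m}\inner{w}{s}\bigr]=\lambda\E\abs{w}^2,\qquad
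\E\bigl[\inner{w}{\tilde x-m}\inner{u}{s}\bigr]=-\lambda\E\abs{w}^2 .
\]
The $L^2$ norms of $(\tilde x-m)_\parallel$ and $(\tilde x-m)_\perp$ are at most $\Delta_\parallel+r$ and $\Delta_\perp+r$. By the Cauchy--Schwarz inequality, the first identity bounds $\E\abs{s_\perp}^2$ from below, and the second bounds $\E\abs{s_\parallel}^2$. Hence
\[
\E\abs{s}_M^2\ge J_r:=\lambda^2\chi^2\Bigl(\frac1{(\Delta_\perp+r)^2}+\frac{\mu}{(\Delta_\parallel+r)^2}\Bigr).
\]

For the third term, split $x-m=(\tilde x-m)+(x-\tilde x)$. Summing~\eqref{eq:ibp} over an orthonormal basis $(e_i)$,
\[
\E\inner{\tilde x-m}{v\times s}=\lambda\,\E\sum_i\inner{e_i}{v\times(e_i\times m)}=2\lambda\,\E\inner{v}{m}=-2\lambda c .
\]
Moreover $\sigma_\omega\sqrt\mu\,\abs{v}\le\sigma_a$ and $\sqrt\mu\,\abs{s_\perp}\le\abs{s}_M$, so that
\[
\frac{2\sigma_\omega^2}{g}\mu\,\E\inner{x-\tilde x}{v\times s}\le2hr\bigl(\E\abs{s}_M^2\bigr)^{1/2}\le r+rh^2\,\E\abs{s}_M^2 .
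\]

Inserting these estimates in~\eqref{eq:balance} gives
\[
\frac{2\sigma_a^2}{g^2}\dot D\le\Delta_\parallel^2+\mu\Delta_\perp^2-(1-r)h^2J_r-\frac{4\sigma_\omega^2}{g}\lambda\mu c+r .
\]
Integrate over $[0,T]$ and use $D(T)-D(0)\ge-D_0$. Letting $r\to0$, Fatou's lemma yields~\eqref{eq:main}.
\end{proof}

We say the body \emph{does not descend on average} if
\begin{equation}\label{eq:nodescent}
\liminf_{T\to\infty}\frac1T\int_0^T\mu c\,dt\ge0 .
\end{equation}
This is the case if $c\ge0$. At constant speed it is also the case whenever the expected altitude is bounded from below, so turns, dives and loops are allowed. Under~\eqref{eq:nodescent} the weight $\mu$, and with it the speed, drops out.

\begin{cor}\label{cor:main}
Assume~\eqref{eq:nodescent}. Then every estimator satisfies
\[
\limsup_{t\to\infty}\Bigl(\Delta_\parallel\Delta_\perp-\frac{\sigma_\omega\sigma_a}{g}\,\chi\Bigr)\ge0 .
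\]
If moreover $\abs{v}$ is constant, let $\bar\Delta_\parallel^2,\bar\Delta_\perp^2$ be the averages of $\Delta_\parallel^2,\Delta_\perp^2$ over $[0,T]$, and $\bar\chi:=\bigl(\frac1T\int_0^T\E\cos^2\vartheta\,dt-\bar\Delta_\perp^2\bigr)_+$. Then
\[
\liminf_{T\to\infty}\Bigl(\bar\Delta_\parallel\bar\Delta_\perp-\frac{\sigma_\omega\sigma_a}{g}\,\bar\chi\Bigr)\ge0 .
\]
\end{cor}

\begin{proof}
Suppose $\Delta_\parallel\Delta_\perp\le h\chi-\delta$ for some $\delta>0$. Then $\chi>0$, hence $\Delta_\perp\le1$, and
\begin{equation}\label{eq:factor}
h^2\chi^2\Bigl(\frac1{\Delta_\perp^2}+\frac{\mu}{\Delta_\parallel^2}\Bigr)-\bigl(\Delta_\parallel^2+\mu\Delta_\perp^2\bigr)
=\bigl(h^2\chi^2-\Delta_\parallel^2\Delta_\perp^2\bigr)\Bigl(\frac1{\Delta_\perp^2}+\frac{\mu}{\Delta_\parallel^2}\Bigr)\ge\delta^2 .
\end{equation}
By \eqref{eq:main} and~\eqref{eq:nodescent} this cannot hold for all large~$t$, which is the first claim.

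By the Cauchy--Schwarz inequality, the average of $\chi^2/\Delta_\perp^2$ is at least $\bar\chi^2/\bar\Delta_\perp^2$, and likewise for $\Delta_\parallel$. When $\mu$ is constant, dividing~\eqref{eq:main} by $T$ thus shows that the left side of~\eqref{eq:factor}, written for the barred quantities, has a nonpositive upper limit. So for each $\delta>0$ we have $\bar\Delta_\parallel\bar\Delta_\perp>h\bar\chi-\delta$ for all large~$T$.
\end{proof}

\subsection{Local behavior: a conservation law}\label{sec:local}
For small noise, the optimal accuracy can be determined at each time and for the whole error ellipse. Let $\omega_m$ be deterministic and continuous. It defines a nominal orientation $R$ by $\dot R=RS(\omega_m)$, a nominal velocity $V:=Rv$ in Earth axes, and a nominal climb rate $c_0:=-V_3$. The motion is called \emph{level} if $c_0=0$ at all times.

Multiply both noises in \eqref{eq:x}--\eqref{eq:y} by $\varepsilon$, keeping $h,M,N$ at their values for $\varepsilon=1$. Let $R(0)x(0)$ be the unit vector along $E_3+\varepsilon\xi_0$, where $\xi_0$ is a horizontal centered Gaussian vector with $2\times2$ covariance $P_0>0$. For an estimator, which may depend on~$\varepsilon$, let $\mathcal C_\varepsilon$ be the horizontal $2\times2$ block of
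\[
\varepsilon^{-2}R\,\E\bigl[(\hat x-x)(\hat x-x)^T\bigr]R^T .
\]
Let $H$ be the horizontal block of $RMR^T$, and $\adj H$ its adjugate. Define $P(t)>0$ by the Riccati equation
\begin{equation}\label{eq:riccati}
\frac{\sigma_a^2}{g^2}\dot P=h^2\adj H-PHP+\frac{2\sigma_\omega^2}{g}\mu c_0P,\qquad P(0)=P_0 .
\end{equation}

\begin{thm}\label{th:local}
In this setting:
\begin{enumerate}
\item[(i)] For every $T>0$ and every estimator, $\mathcal C_\varepsilon(T)\ge(1-o(1))P(T)$ as $\varepsilon\to0$.
\item[(ii)] On every level motion, $\det P(t)$ tends exponentially to $(\sigma_\omega\sigma_a/g)^2$. If it starts at this value, it keeps it for all time.
\item[(iii)] On every motion with $c_0\ge0$, $\liminf_{t\to\infty}\det P(t)\ge(\sigma_\omega\sigma_a/g)^2$.
\item[(iv)] On every motion, $P^*:=h^2P/\det P$ solves the Riccati equation of the mirror motion, whose velocity is $(V_1,V_2,-V_3)$. In particular $\det P\,\det P^*=h^4$.
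\end{enumerate}
\end{thm}

\begin{proof}
Put $\xi^\varepsilon:=(Rx-E_3)/\varepsilon$ and $d\eta^\varepsilon:=(R\,dy-gE_3\,dt)/\varepsilon$. The processes $B_i:=\int R\,dW_i$, $i=\omega,a$, are independent Brownian motions, and
\begin{align*}
d\xi^\varepsilon&=-\sigma_\omega(E_3+\varepsilon\xi^\varepsilon)\times\circ\,dB_\omega,\\
d\eta^\varepsilon&=g\xi^\varepsilon dt-\sigma_\omega V\times dB_\omega-\sigma_a\,dB_a .
\end{align*}
Let $(\xi,\eta)$ solve the same equations with $\varepsilon=0$ and $\xi(0)=\xi_0$. This system is linear and Gaussian, $\xi$ is horizontal, and $\xi^\varepsilon\to\xi$ in $L^2$, uniformly on $[0,T]$.

We first check that the conditional covariance of $\xi$ given $\eta$ is~$P$. Pad it with zeros to size $3\times3$, and set $M_E:=RMR^T$. The cross-covariance of the two noises is
\[
C_E:=\sigma_\omega^2S(E_3)S(V)^T=\sigma_\omega^2(V_3I-VE_3^T),
\]
and the Kalman--Bucy equation is
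\[
\dot P=\sigma_\omega^2S(E_3)S(E_3)^T-\sigma_a^{-2}(gP+C_E)M_E(gP+C_E)^T .
\]
By~\eqref{eq:M}, the terms without $P$ add up to $\sigma_\omega^2S(E_3)M_ES(E_3)^T=\sigma_\omega^2\diag(\adj H,0)$. Also $C_EM_EP=\mu C_EP=-\sigma_\omega^2\mu c_0P$. This is~\eqref{eq:riccati}.

(i) Given $(\xi_0,B_\omega)$, the laws of $\eta^\varepsilon$ and $\eta$ differ by a Cameron--Martin shift, with relative entropy $\frac{g^2}{2\sigma_a^2}\int_0^T\abs{\xi^\varepsilon-\xi}^2dt$. By Pinsker's inequality, the laws of $(\xi(T),\eta^\varepsilon)$ and $(\xi(T),\eta)$ are $o(1)$ apart in total variation. Write $(R\hat x-E_3)/\varepsilon=f_\varepsilon(\eta^\varepsilon)$ at time~$T$, where $f_\varepsilon$ may be independently randomized. For $b>0$, the function $\psi(\tau):=\min(\tau^2,b)$ is bounded and Lipschitz. Hence, uniformly over horizontal unit vectors~$p$,
\[
p^T\mathcal C_\varepsilon(T)p\ge\E\,\psi\bigl(\inner{p}{f_\varepsilon(\eta^\varepsilon)-\xi^\varepsilon(T)}\bigr)
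=\E\,\psi\bigl(\inner{p}{f_\varepsilon(\eta)-\xi(T)}\bigr)+o(1).
\]
Given $\eta$, the variable $\inner{p}{\xi(T)}$ is Gaussian with variance $p^TP(T)p$. As $\psi$ is a nondecreasing function of $\abs{\tau}$, the last expectation is smallest when $f_\varepsilon$ is the conditional mean. This minimum tends to $p^TP(T)p$, uniformly in~$p$, as $b\to\infty$.

(ii) and (iii) For $2\times2$ matrices, $\tr(\adj P\,\adj H)=\tr(HP)$ and $(\adj P)P=(\det P)I$. Since $\frac{d}{dt}\det P=\tr\bigl((\adj P)\dot P\bigr)$, we obtain
\begin{equation}\label{eq:det}
\frac{\sigma_a^2}{g^2}\frac{d}{dt}\det P=\tr(HP)\,\bigl(h^2-\det P\bigr)+\frac{4\sigma_\omega^2}{g}\mu c_0\det P .
\end{equation}
If $c_0\ge0$, this gives $\det P\ge\min(\det P_0,h^2)$. Then $\tr(HP)\ge2\mu\sqrt{\det P}$ is bounded away from zero, because $v$ is bounded. Both claims now follow from~\eqref{eq:det}.

(iv) By~\eqref{eq:riccati},
\[
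\frac{\sigma_a^2}{g^2}\frac{d}{dt}P^{-1}=H-h^2P^{-1}(\adj H)P^{-1}-\frac{2\sigma_\omega^2}{g}\mu c_0P^{-1}.
\]
On $2\times2$ matrices, $\adj$ is a linear involution that reverses products, and $P^*=h^2\adj(P^{-1})$. Applying $h^2\adj$ gives~\eqref{eq:riccati} for $P^*$, with $-c_0$ in place of~$c_0$. The mirror motion has the same $H$ and the same~$\mu$.
\end{proof}

Two steady states illustrate the theorem. In straight level motion at constant speed, in along-track and cross-track axes,
\begin{equation}\label{eq:straight}
P=h\diag\bigl(\sqrt\mu,\,1/\sqrt\mu\bigr):
\end{equation}
speed improves pitch by exactly the factor by which it degrades roll. In vertical motion at the constant climb rate~$c_0$,
\[
P=\frac{\sigma_\omega^2}{g}\Bigl(c_0+\sqrt{c_0^2+\sigma_a^2/\sigma_\omega^2}\Bigr)I,
\]
which tends to zero as $c_0\to-\infty$. A sustained descent therefore does beat the limit, and the sign condition in~(iii) cannot be dropped.

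\section{The observer and its analysis}\label{sec:observer}
\subsection{The observer}
It remains to see that $P$ can be attained without giving up global convergence. The first stage is
\begin{equation}\label{eq:stage1}
d\bar x=\bar x\times\omega_m\,dt+l\,(dy/g-\bar x\,dt),\qquad l>0 .
\end{equation}
This is the observer of~\cite{MSHH} with scalar gains: in the notation of that paper, $g\bar x=\hat\gamma-l(\hat v-v)$. Its output is used to schedule the gains of a second geometry-free stage, and to linearize the constraint $\abs{x}=1$. Put
\[
n:=\frac{\bar x}{\max(\abs{\bar x},\frac12)},\qquad Z:=I-nn^T,\qquad C:=\sigma_\omega^2S(n)S(v)^T .
\]
The second stage is
\begin{align}
d\hat x&=\hat x\times\omega_m\,dt+L\bigl(dy-g(n+Z\hat x)\,dt\bigr)+\tfrac lh\,\Pi n\,\bigl(1-\inner{n}{\hat x}\bigr)dt,\label{eq:stage2}\\
\dot\Pi&=A\Pi+\Pi A^T+Q-\Pi O\Pi,\label{eq:Pi}
\end{align}
where
\begin{align*}
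L&:=(g\Pi Z+C)N^{-1},& Q&:=\sigma_\omega^2S(n)MS(n)^T+lh\bigl(I-S(n)S(n)^T\bigr),\\
A&:=-S(\omega_m)-gCN^{-1}Z,& O&:=g^2ZN^{-1}Z+\tfrac lh\,nn^T .
\end{align*}
Notice that no magnetic measurement is involved. The second stage uses $\dot v$ through $dy$, so it is meant for accurate velocity data.

\subsection{Convergence analysis}
\begin{thm}\label{th:obs}
Let $v$ be bounded, $l>0$ and $\Pi(0)>0$.
\begin{enumerate}
\item[(i)] With perfect measurements, that is with the noise terms removed from \eqref{eq:x}--\eqref{eq:y}, the error $(\bar x-x,\hat x-x)$ converges globally exponentially to zero. The constants depend on the motion only through $\sup\abs{v}$.
\item[(ii)] In the setting of section~\ref{sec:local}, take $\bar x(0)=\hat x(0)=R(0)^TE_3$ and $R(0)\Pi(0)R(0)^T=\diag(P_0,h)$. Then, on every motion and at every time,
\[
\varepsilon^{-2}R\,\E\bigl[(\hat x-x)(\hat x-x)^T\bigr]R^T\to\diag(P,0)\qquad\text{as }\varepsilon\to0 .
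\]
\end{enumerate}
\end{thm}

\begin{proof}
Since $\abs{n}\le1$, we have $0\le S(n)S(n)^T\le I$ and $Z^2+nn^T\ge\frac34I$. Also $\mu I\le M\le I$. So $Q$ and $O$ lie between fixed positive multiples of~$I$, and the symmetric part of $A$ is bounded. By~\eqref{eq:Pi}, the largest eigenvalue of $\Pi$ decreases when it is large, and the smallest increases when it is small. Thus $\Pi$ and $\Pi^{-1}$ are bounded, whatever the path of~$n$.

Let $e:=\hat x-x$ and $\delta:=1-\inner{n}{x}$. From $x-n-Z\hat x=-Ze-\delta n$ and $1-\inner{n}{\hat x}=\delta-\inner{n}{e}$, the error equation is
\begin{equation}\label{eq:error}
\begin{split}
de={}&(A-\Pi O)e\,dt+\delta\,\bigl(\tfrac lh\Pi-gL\bigr)n\,dt\\
&+\varepsilon\sigma_\omega\,x\times\circ\,dW_\omega-\varepsilon L(\sigma_\omega\,v\times dW_\omega+\sigma_a\,dW_a).
\end{split}
\end{equation}
If $\abs{\bar x}\ge\frac12$, then $\delta=\frac12\abs{n-x}^2\le2\abs{\bar x-x}^2$; otherwise $\abs{\bar x-x}\ge\frac12$. In both cases
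\begin{equation}\label{eq:delta}
0\le\delta\le\min\bigl(2,\,8\abs{\bar x-x}^2\bigr)\le4\abs{\bar x-x}.
\end{equation}

(i) For $\varepsilon=0$, \eqref{eq:stage1} shows that $\abs{\bar x-x}$ decays like $\exp(-lt)$. Along $\dot e=(A-\Pi O)e$,
\[
\frac{d}{dt}\,e^T\Pi^{-1}e=-e^T\bigl(\Pi^{-1}Q\Pi^{-1}+O\bigr)e ,
\]
so this linear system is uniformly exponentially stable. By~\eqref{eq:delta}, the remaining term in~\eqref{eq:error} is at most a constant times $\abs{\bar x-x}$, and the claim follows.

(ii) For $\varepsilon=0$ we have $n=x=R^TE_3$. In Earth axes, the matrices $A+S(\omega_m)$, $Q$ and $O$ then read respectively
\[
\frac{g\sigma_\omega^2}{\sigma_a^2}\mu c_0\diag(I,0),\qquad
\diag\bigl(\sigma_\omega^2\adj H,\,lh\bigr),\qquad
\diag\Bigl(\frac{g^2}{\sigma_a^2}H,\,\frac lh\Bigr).
\]
Hence $R\Pi R^T=\diag(P,h)$, and $RLR^T=\sigma_a^{-2}(gP+C_E)M_E$ is the Kalman gain of the linear system $(\xi,\eta)$. Its range is horizontal.

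For $\varepsilon>0$, the linear equations \eqref{eq:x} and~\eqref{eq:stage1} show that $x$ and $\bar x$ stay within $O(\varepsilon)$ of $R^TE_3$ on $[0,T]$, in every~$L^p$. Now $n$ is a Lipschitz function of $\bar x$, and by Gronwall's lemma $\Pi$ is a Lipschitz function of the path of~$n$. So the coefficients of~\eqref{eq:error}, which are bounded, converge in every $L^p$ to their values at $\varepsilon=0$. Moreover $\delta=O(\varepsilon^2)$ in $L^2$ by~\eqref{eq:delta}, and the It\^o correction is $O(\varepsilon^2)$. By Gronwall's lemma again, $Re/\varepsilon$ converges in $L^2$ to the solution of the limiting linear equation, started at~$-\xi_0$. This solution stays horizontal and is the error of the Kalman filter, whose covariance is~$P$.
\end{proof}

The lower bound of Theorem~\ref{th:local} is therefore attained on every motion. In straight level motion at any constant speed, with $P_0$ given by~\eqref{eq:straight}, this observer has $\varepsilon^{-2}\Delta_\parallel\Delta_\perp\to h$ and $\chi\to1$ at every time. It thus meets the bound of Corollary~\ref{cor:main} with equality, to leading order in the noise.

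\subsection{Gain tuning of the first stage}
The principle also tells how much is lost by using~\eqref{eq:stage1} alone. No smallness of the noise is needed here.

\begin{prop}\label{prop:const}
In the model of section~\ref{sec:model}, assume that $\abs{v}=U$ is constant and that $\frac1T\int_0^Tc\,dt\to0$. Let $q:=\liminf\frac1T\int_0^T\E\cos^2\vartheta\,dt$. With $l:=g\sigma_\omega(\sigma_\omega^2U^2+\frac32\sigma_a^2)^{-1/2}$ and any $\bar x(0)\in\mathbb R^3$,
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E\abs{\bar x-x}^2dt\le2h\sqrt{\frac32+\frac{\sigma_\omega^2U^2}{\sigma_a^2}},
\]
whereas every estimator satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^T\E\abs{\hat x-x}^2dt\ge\frac{2hq}{1+2h}.
\]
\end{prop}

\begin{proof}
In It\^o form, $\bar e:=\bar x-x$ satisfies
\[
d\bar e=(\bar e\times\omega_m-l\bar e+\sigma_\omega^2x)\,dt+\sigma_\omega\bigl(x-\tfrac lgv\bigr)\times dW_\omega-\tfrac lg\sigma_a\,dW_a .
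\]
Consequently
\begin{align*}
\frac{d}{dt}\E\inner{\bar e}{x}&=-(l+\sigma_\omega^2)\E\inner{\bar e}{x}-\sigma_\omega^2\Bigl(1+\frac{2lc}{g}\Bigr),\\
\frac{d}{dt}\E\abs{\bar e}^2&=-2l\,\E\abs{\bar e}^2+2\sigma_\omega^2\Bigl(\E\inner{\bar e}{x}+1+\frac{2lc}{g}+\frac{l^2U^2}{g^2}\Bigr)+\frac{3l^2\sigma_a^2}{g^2}.
\end{align*}
By the first equation, the time average of $\E\inner{\bar e}{x}$ has a negative limit. Averaging the second then gives the upper bound $\sigma_\omega^2/l+l(\sigma_\omega^2U^2+\frac32\sigma_a^2)/g^2$, which for the chosen $l$ is the stated one. The lower bound follows from Corollary~\ref{cor:main}, since
\[
\bar\Delta_\parallel^2+\bar\Delta_\perp^2\ge2\bar\Delta_\parallel\bar\Delta_\perp\ge2h\bigl(q-\bar\Delta_\perp^2\bigr)-o(1).\qedhere
\]
\end{proof}

For nearly level motion, small $h$ and speeds well below $\sigma_a/\sigma_\omega$, the two bounds differ by a factor close to $\sqrt{3/2}$. With exact velocity data, the root mean square error of the constant-gain design of~\cite{MSHH} is then within about $11\%$ of that of the optimal nonlinear filter.

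\section{Numerical illustration}\label{sec:numbers}
We evaluate the formulas for the inertial noises of~\cite{MSHH}, read as intensities in SI units: $\sigma_\omega^2=2\cdot10^{-7}$ and $\sigma_a^2=10^{-5}$, with $g=9.81$. Then $h=0.144~\mathrm{mrad}^2$ and $\sigma_a/\sigma_\omega=7.1$~m/s. Table~\ref{tab:num} lists the optimal small-noise errors~\eqref{eq:straight}, next to the upper bound of Proposition~\ref{prop:const}. The product of the pitch and roll columns is the same on every line.

\begin{table}[ht]
\centering
\begin{tabular}{|r|c|c|c|c|}
\hline
speed (m/s) & pitch & roll & total & total, constant gain (bound)\\ \hline
0 & 0.38 & 0.38 & 0.54 & 0.59\\
10 & 0.29 & 0.50 & 0.58 & 0.73\\
30 & 0.18 & 0.79 & 0.81 & 1.13\\
100 & 0.10 & 1.43 & 1.43 & 2.02\\ \hline
\end{tabular}
\caption{Root mean square errors (mrad) in straight level motion with exact velocity data, computed from the formulas.}\label{tab:num}
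\end{table}

A noisy velocity sensor leaves the lower bounds valid, but they need no longer be attained. At rest, with white velocity noise of intensity $\sigma_v$, the steady-state Kalman variance of the linearized model is $\frac{\sigma_\omega}{g}(\sigma_a^2+2g\sigma_\omega\sigma_v)^{1/2}$ per axis. Velocity noise is thus negligible there when $2g\sigma_\omega\sigma_v\ll\sigma_a^2$. With the value $\sigma_v^2=2\cdot10^{-5}$ of~\cite{MSHH}, it multiplies the optimal errors at rest by about~$1.5$.

\section{Conclusion}
With white inertial noises and body-axes velocity aiding alone, roll and pitch accuracy are tied together. Unless the vehicle descends on average, no estimator and no steering keeps the product of the two errors below $\sigma_\omega\sigma_a/g$, up to the explicit factor~$\chi$. For small noise and exact velocity data, the same constant fixes the limiting area of the optimal error ellipse on every level motion, and a globally convergent geometry-free observer attains that ellipse.

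It remains open to find the sharp counterpart of the inequality when velocity noise dominates, and to see how it changes when a magnetometer is allowed to act on roll and pitch.

\end{document}
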